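# The Price of Piecemeal Induction: Quadratically Many Small Studies Suffice for Generic Sparse Discrete Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many small observational studies does it take to learn what one study of all the variables would reveal? I consider $n$ finite-valued variables with no hidden common causes, each with at most $d$ direct causes, and I suppose that each study reports an exact probability table. The standard guarantee requires on the order of $n^{d+1}$ studies. I prove that, for every such causal graph and almost every choice of its probabilities, an expected $O(n^2)$ studies of at most $2d$ variables recover the Markov equivalence class and the entire joint distribution. The constant depends on $d$ and on the number of values per variable. The studies are chosen sequentially, with no advance knowledge of $d$ or of the causal order. The quadratic rate is optimal, and $O(n^3)$ studies suffice if each may contain only $d+1$ variables. By contrast, the exponent must grow with $d$ if studies of bounded size are planned in advance, or if they report only conditional independencies. These bounds count studies; they do not bound computation or sample sizes.

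## 1 Introduction

Large causal theories are assembled from small studies. Hundreds of factors may bear on a chronic disease, but a single research group can record only a few of them for the same patients. Someone must therefore decide which factors are to be measured together. Since there are vastly more possible studies than could ever be funded, the prospects of the enterprise depend on whether a modest number of well-chosen ones is enough.

Danks (2005) and Tillman, Danks, and Glymour (2008) showed how to draw causal conclusions from studies of overlapping sets of variables. Mayo-Wilson (2011) identified a limit to such methods. Two causal theories can imply the same conditional independencies in every study that omits even one variable. He also showed that one series of studies is guaranteed to be as informative as another only when it subsumes the other, and he concluded that institutions may have to coordinate research while it is under way. His later papers examine the extent of the underdetermination and the role of experiments (Mayo-Wilson 2014, 2019). His conclusion invites a further question: how much can coordination accomplish?

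Suppose that there are $n$ variables and that none has more than $d$ direct causes. Then it is enough to study every set of $d+1$ variables (see Wocjan, Janzing, and Beth 2002; Liu and Chen 2026). Liu and Chen also show that a fixed list of exact tables must cover all of these sets if it is to work for every faithful distribution. That means about $n^{d+1}$ studies. Ben-David and Sabato (2021) choose variables adaptively in order to save samples on a class of distributions they call stable, and Matiasz et al. (2021) propose policies for selecting piecemeal experiments. Other algorithms economize on independence tests (Mokhtarian et al. 2021; Franquesa Monés, Zhang, and Uhler 2026), but their tests can involve nearly all the variables at once. For studies of bounded size and unrestricted discrete mechanisms, I know of no published guarantee that covers all such graphs and has an exponent independent of $d$.

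In this paper I prove that the exponent can be reduced to two. For discrete variables without hidden common causes, and outside a set of parameter values of measure zero, a coordinator who sees each study's table before commissioning the next needs only $O(n^2)$ studies of at most $2d$ variables, in expectation. Up to a constant, that is the number needed to find a *single* causal link among otherwise unrelated variables. The graph is otherwise unrestricted. In particular, a variable may have any number of effects, and the causal order is unknown.

Section 2 describes the evidence and the assumptions. Section 3 states the theorems, explains the policy, and shows that both coordination and the reporting of more than independencies are needed. Complete proofs are in the Appendix.

## 2 Causal Inference From Overlapping Tables

A *causal theory* is a directed acyclic graph (DAG) on a set $V$ of $n$ variables. Its *in-degree* is the largest number of direct causes, or *parents*, of any variable. A *sink* is a variable with no effects. I assume that every variable has $r\ge2$ values, that every combination of values has positive probability, and that the joint distribution satisfies the Causal Markov Condition for a DAG on $V$. So $V$ omits no common causes, although any particular study may omit many.

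Two theories are *Markov equivalent* if they allow the same joint distributions. The most that passive observation can deliver is the joint distribution and the Markov equivalence class of the truth. A *study* of $U\subseteq V$ returns the joint distribution of the variables in $U$, which I call its *table*. Like Mayo-Wilson, I set sampling error aside at first.

Tables can be compared with one another in ways that lists of independencies cannot. Suppose that exercise ($X$) influences blood pressure ($Y$) only through weight and sleep (together, $Z$). A rival theory adds a direct link from $X$ to $Y$. This pair has the form used in Mayo-Wilson's Theorem 2, and no study of three variables contains an independence that separates the two. But the first theory entails

$$P(x,y)=\sum_z \frac{P(x,z)\,P(y,z)}{P(z)},\tag{1}$$

and almost every distribution allowed by the second violates this equation. Three separate studies suffice to check it.

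In general, each theory entails certain polynomial equations among the entries of any collection of tables.[1] My remaining assumption is that a theory's equations are not all satisfied by accident.

- **Regularity:** If a collection of true tables satisfies all the equations that some theory entails for them, then the true graph entails those equations too.

Regularity implies the Causal Faithfulness Condition, and it has the same familiar defense (Meek 1995): for each graph, the parameter values that violate it form a set of measure zero. It is nevertheless an assumption beyond faithfulness, and I do not claim my upper bounds for every faithful distribution.

[1] This algebraic view of Bayesian networks is standard; see Garcia, Stillman, and Sturmfels (2005). Hollering and Sullivant (2019) use algebraic independence to tell statistical models apart. Liu and Chen (2026) also point out that tables carry more information than the independencies within them.

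## 3 Coordinated Piecemeal Inference

A *policy* chooses each study in light of the earlier results, possibly by tossing coins, and eventually announces a theory.

**Theorem 1** *There is a policy with the following property. If the true graph has in-degree at most $d$, where $d\ge1$, and the true distribution is regular, then with probability one the policy finds the Markov equivalence class and the joint distribution. No study contains more than $2d$ variables, and the expected number of studies is at most*
$$102\,d(d+1)\,r^{2d+2}\;n^2 .$$
*The policy is told neither $d$ nor the causal order.*

One can also make do with studies that are just large enough to hold a variable and its parents.

**Theorem 2** *Under the same assumptions, another policy achieves the same result with studies of at most $d+1$ variables. For fixed $d$ and $r$, its expected number of studies is $O(n^3)$.*

Neither policy presupposes that the world is sparse. For regular distributions, its answer is correct whatever the true graph may be. Sparsity determines only how large and how numerous the studies turn out to be.

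The coordinator begins by studying every pair of variables. She then looks for a sink, determines its parents, sets it aside, and repeats.[2] Checking a *proposed* set of parents is cheap, thanks to equation (1). The difficulty is that there are about $n^d$ proposals, so she cannot afford to refute them one at a time.

[2] Recursive removal of variables is the strategy of Mokhtarian et al. (2021), and my Lemma 6 is related to their test of removability. They start from each variable's Markov boundary, which can contain all the other variables.

Call $u$ a *candidate* for $v$ if some sparse theory that fits the evidence makes $v$ a sink and $u$ one of its parents. Such a theory allows the dependence of $v$ on $u$ to be adjusted without disturbing any equation among the tables. A different theory may allow the dependence on $u'$ to be adjusted. Both theories entail the same equations, so the two adjustments can be combined, *even if no sparse theory makes both $u$ and $u'$ parents of $v$*. Combining them produces a new adjustment, corresponding to an interaction between $u$ and $u'$.

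Thus, if $c$ candidates survive suitable studies, the tables must have about $c^d$ degrees of freedom. But the true theory has only $O(n)$ parameters. When the tables have too few degrees of freedom, $O(n)$ further studies will, with probability at least one half, eliminate a candidate, and with it every proposal that mentions it. When they have enough, the candidates are few enough to examine directly. Two counting arguments then show that the whole inquiry, including work on variables that turn out not to be sinks, takes $O(n^2)$ studies.

Could one do better, or do as well with less organization? Call a policy *reliable* if it finds the right equivalence class for every graph of in-degree at most $d$ and almost every choice of parameters. Its *cost* is its expected number of studies in the worst case, again ignoring sets of measure zero.

**Theorem 3** *Fix $r\ge 2$, $d\ge2$ and $k\ge d+1$, and consider reliable policies whose studies contain at most $k$ variables.*

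1. *Every such policy has cost at least $n(n-1)/(k(k-1))$.*
2. *A policy that selects its studies in advance has cost $\Omega(n^{\lceil d/2\rceil+1})$, even if it receives their full tables.*
3. *A policy that is told only which conditional independencies hold within each study has cost $\Omega(n^{d-1})$, even if it selects its studies sequentially.*

The first part shows that Theorem 1 has the optimal dependence on $n$. The other two parts are elementary, and I have not tried to optimize their exponents. They show where the savings come from. With ten direct causes per variable, a community that shares its tables but does not coordinate needs at least on the order of $n^6$ studies. One that coordinates but shares only verdicts about independence needs at least on the order of $n^9$. One that does both needs on the order of $n^2$.

The upper bounds do not depend on reading infinitely many digits of a probability. The policies consult the data only to decide which of finitely many systems of equations hold. For each fixed regular distribution, these decisions can be made from samples, with a probability of error that tends to zero as the samples grow. The number of studies does not increase.

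## 4 Conclusion

Mayo-Wilson suggested that piecemeal science may require continuing coordination. For sparse discrete systems with regular distributions and no hidden common causes, I have determined what coordination buys. Combined with the sharing of tables, it recovers everything that simultaneous observation could, using $\Theta(n^2)$ studies of bounded size in the worst case. Without either ingredient, the exponent grows with the number of direct causes.

Two questions remain. First, can the quadratic rate be reached with studies of only $d+1$ variables? Second, can the policy be made practical? As described, it compares the equations of all rival theories, which is computationally prohibitive, and I have given no uniform bound on the sample size that each study needs.

## 5 Appendix

I assume familiarity with d-separation, including its soundness and the fact that a vertex's parents d-separate it from its other non-descendants (Lauritzen 1996). Write $G\equiv H$ for Markov equivalence. I use four further standard facts.

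- **(F1)** $G\equiv H$ if and only if they have the same adjacencies and unshielded colliders (Verma and Pearl 1990).
- **(F2)** Call $x\to y$ *reversible* (usually "covered") if $\mathrm{pa}(y)=\mathrm{pa}(x)\cup\{x\}$. Reversing such an edge gives an equivalent DAG, and any two equivalent DAGs are connected by such reversals (Chickering 1995). A reversal exchanges the endpoints' numbers of parents, so equivalent DAGs have the same in-degree.
- **(F3)** $Z$ d-separates $A$ from $B$ if and only if it separates them in the moral graph of the smallest ancestral set containing $A\cup B\cup Z$ (Lauritzen 1996).
- **(F4)** Let $K\subseteq L\subseteq F$ be fields of characteristic zero, with $L$ finitely generated over $K$. The derivations $L\to F$ that vanish on $K$ form an $F$-vector space of dimension $\operatorname{trdeg}(L/K)$ (Lang 2002, VIII.5).

### 5.1 Tables and equations

Let $n\ge2$, and let all variables take values in $\{0,\dots,r-1\}$. A DAG $G$ has free parameters $\theta=(P(v=a\mid \mathrm{pa}(v)=c))_{v,\,a\neq0,\,c}$. These range over the open set $\Theta_G$ on which all conditional probabilities are positive. Every table entry is a polynomial in $\theta$ with integer coefficients.

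**Definition 1** *A **design** is a family $\mathcal U$ of sets of variables. A set is **covered** if it is contained in a member of $\mathcal U$. Introduce one indeterminate for each entry of each table in $\mathcal U$, and let $I_G^{\mathcal U}$ be the ideal of polynomials over $\mathbb Q$ that vanish at the tables of every $\theta\in\Theta_G$. A point $\theta\in\Theta_G$ is **regular** if, for every design $\mathcal U$ and every DAG $H$ on $V$ such that $I_H^{\mathcal U}$ vanishes at the tables of $\theta$, one has $I_H^{\mathcal U}\subseteq I_G^{\mathcal U}$.*

**Lemma 1** *Almost every $\theta\in\Theta_G$ is regular. There is a rule, not depending on $G$, that recovers $I_G^{\mathcal U}$ from the tables of $\mathcal U$ at any regular $\theta$. There is also a rule that uses $N$ independent observations per study and, at any fixed regular $\theta$, is correct for all designs simultaneously with probability tending to one as $N\to\infty$.*

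**Proof:** For each of the finitely many pairs $(\mathcal U,H)$ with $I_H^{\mathcal U}\not\subseteq I_G^{\mathcal U}$, choose a polynomial in the difference. It gives a nonzero polynomial in $\theta$, and every point outside the zero sets of these polynomials is regular. At a regular point, $I_G^{\mathcal U}$ is the greatest of the ideals $I_H^{\mathcal U}$ that vanish at the tables.

For samples, fix finitely many generators of each ideal. Declare that an ideal vanishes when all its generators have absolute value at most $N^{-1/3}$ at the empirical tables. Imagine the sample for every possible study drawn beforehand. The empirical errors are $O_P(N^{-1/2})$, and polynomials are Lipschitz on bounded sets. So all of these finitely many decisions are right with probability tending to one. □

The policy below uses the data only through these ideals, until it finally computes the joint distribution.

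**Lemma 2** *Suppose that $\{x,y\}$, $Z\cup\{x\}$ and $Z\cup\{y\}$ are covered, where $x\ne y$ and $x,y\notin Z$. If $I_H^{\mathcal U}=I_{H'}^{\mathcal U}$, then $Z$ d-separates $x$ and $y$ in $H$ if and only if it does so in $H'$.*

**Proof:** Put
$$R=P(x{=}1,y{=}1)-\sum_z\frac{P(x{=}1,z)P(y{=}1,z)}{P(z)}=E\big[\operatorname{Cov}(1_{x=1},1_{y=1}\mid Z)\big].$$
Clearing denominators gives a polynomial in the entries of the design. So it suffices to show that $R$ vanishes identically on $\Theta_H$ exactly when the d-separation holds. One direction is soundness. For the other, I adapt the path construction of Geiger and Pearl (1990) and Meek (1995).

Choose an active path $\pi$ from $x$ to $y$. For each collider choose a *tail*: a directed path, possibly of length zero, that starts at the collider and ends at its first vertex in $Z$. Make these choices so as to minimize first the number of colliders and then the total length of the tails.

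No tail returns to $\pi$. For suppose that the tail of $c$ first returns at $w$, and reroute $\pi$ between $c$ and $w$ along the tail. Then $c\notin Z$ ceases to be a collider. If $w$ is now an interior non-collider, it was one before, so $w\notin Z$. If $w$ is now a collider, the rest of $c$'s tail serves as its tail. The new path is active and contradicts minimality. Nor do two tails meet, since rerouting through a first meeting point would replace at least two colliders by one.

Now let the sources of $\pi$, in order, be independent fair bits $s_0,\dots,s_h$. Let each collider be the product of its two parents on $\pi$. Let every other vertex of $\pi$ or of a tail copy its parent there, and set all remaining variables to $0$. Then $x=s_0$, $y=s_h$, and $Z$ reveals exactly the products $s_{i-1}s_i$.

If some product is $1$, two consecutive bits are fixed, and $x$ and $y$ are conditionally independent. If all the products are $0$, the conditional table of $(x,y)$ is proportional to $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)^h$. This matrix is nonsingular, so the conditional covariance is not zero. Hence $R\neq0$, where terms with $P(z)=0$ are read as $0$. Each term of the sum is at most $P(z)$, so $R$ is continuous on the closed simplex. It is therefore nonzero at nearby points of $\Theta_H$. □

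This also shows that regularity implies faithfulness. If $x$ and $y$ are independent given $Z$, then the table of $Z\cup\{x,y\}$ is allowed by a DAG in which $Z$ is complete and is the parent set of both $x$ and $y$. By regularity, $R$ vanishes identically on $\Theta_G$, so the d-separation holds in $G$.

### 5.2 The policy

From now until Section 5.5, the truth $G$ has in-degree at most $d$, and its parameter value is regular. Put $D=nr^{d+1}$. Regard all probabilities as elements of the rational function field $F=\mathbb Q(\theta)$, whose transcendence degree is at most $D$.

Write unions by juxtaposition, so that $vT=\{v\}\cup T$. Let $m(A)$ be the probability that every variable in $A$ equals $1$. For any family $\mathcal T$ of distinct sets,

$$\text{the matrix }\big(m(ST)\big)_{S,T\in\mathcal T}\text{ is nonsingular over }F.\tag{2}$$

Indeed, at any positive distribution it is the Gram matrix of the linearly independent functions $\prod_{u\in S}1_{u=1}$.

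The policy $\Pi(\ell,j)$ has integer parameters $1\le j\le\ell$, where $\ell$ is a guess at the in-degree. It maintains the design $\mathcal U$ of studies conducted so far and a set $W$ of remaining variables. Let $\mathcal U|W=\{U\cap W:U\in\mathcal U\}$. The tables of this design are known by marginalization. Let $K_W\subseteq F$ be the field generated by their entries. It is the fraction field of the polynomial ring modulo $I_G^{\mathcal U|W}$, so by Lemma 1 the policy knows it up to an isomorphism that preserves the entries. Define the subfield $K_{W-v}$ in the same way from $W\setminus\{v\}$.

**Definition 2** *A DAG $H$ on $W$ is **live** if it has in-degree at most $\ell$ and $I_H^{\mathcal U|W}=I_G^{\mathcal U|W}$. The set $C(v)$ of **candidates** for $v$ is the union of the sets $\mathrm{pa}_H(v)$ over all live $H$ in which $v$ is a sink.*

While $W$ is fixed, further studies can only shrink the set of live DAGs, and hence each $C(v)$.

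A **search** at $v\in W$ has three steps.

1. **Prune.** Perform *passes* as follows. Let $C$ be the value of $C(v)$ at the start of the pass, and let $\mathcal T=\emptyset$. Go through the $j$-element subsets $T$ of $C$. For each, conduct the study $vT$, add $T$ to $\mathcal T$, and compute
$$q=\operatorname{trdeg}\Big(K_{W-v}\big(m(vT'):T'\in\mathcal T\big)\,\Big/\,K_{W-v}\Big).$$
As soon as $|\mathcal T|\ge2q$, choose $S\in\mathcal T$ uniformly at random and *probe* it: fix $u_1\in S$, and conduct the studies $ST$ and $v(S\setminus\{u_1\})T$ for every $T\in\mathcal T$. Then start a new pass. If the subsets run out without a probe, go to step 2.
2. **Enumerate.** With $C$ as in the last pass, study every subset of $vC$ of size $\min(\ell,|C|)+1$.
3. **Confirm.** If no live DAG has $v$ as a sink, the search fails. Otherwise let $A$ be the parent set of $v$ in such a DAG, and study $uA$ for every $u\in W\setminus A$. The search succeeds if some live DAG still has $v$ as a sink with parent set $A$. Otherwise it fails.

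The policy first studies every pair of variables, sets $W=V$, and declares all variables *awake*. It then proceeds in **stages**. At the start of a stage, it lists the awake members of $W$ in nondecreasing order of $|C(v)|$, and it searches at them in that order.

When a search fails, its variable is put to sleep. When a search succeeds, the policy records the edges from $A$ to $v$, removes $v$ from $W$, wakes the members of $A$, and ends the stage. If no search in a stage succeeds, the policy *stalls*. When $W$ is empty, it outputs the recorded DAG.

Every study has at most $\max(\ell+1,2j)$ variables.

### 5.3 Eliminating candidates

**Lemma 3** *For each $u\in C(v)$ there are derivations $\xi_u,\eta_u:K_W\to K_W$ that vanish on $K_{W-v}$ and satisfy, for $T\subseteq W\setminus\{v\}$,*
$$\xi_u\,m(vT)=m(uT)\quad\text{if } vT \text{ and } uT \text{ are covered},$$
$$\eta_u\,m(vT)=m(vuT)\quad\text{if } vuT \text{ is covered}.$$

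**Proof:** Take a live $H$ in which $v$ is a sink and $u$ is a parent of $v$. Let $F_H$ be the field of rational functions of its parameters. Since the ideals agree, $K_W$ embeds in $F_H$, with each entry going to the corresponding probability under $H$.

Write $\beta_c$ for the parameter $P(v=1\mid\mathrm{pa}_H(v)=c)$. Because $v$ is a sink, probabilities concerning only $W\setminus\{v\}$ do not involve the $\beta_c$. Moreover,
$$m_H(vT)=\sum_c\beta_c\,P_H\big(\mathrm{pa}_H(v)=c,\ \text{every variable in }T\text{ equals }1\big).$$
Hence the derivations
$$\sum_{c:\,c_u=1}\frac{\partial}{\partial\beta_c}\qquad\text{and}\qquad\sum_{c:\,c_u=1}\beta_c\frac{\partial}{\partial\beta_c}$$
vanish on $K_{W-v}$ and send $m_H(vT)$ to $m_H(uT)$ and $m_H(vuT)$, respectively.

They need not map $K_W$ into itself. So restrict them to $K_W$, and compose them with a $K_W$-linear projection of $F_H$ onto $K_W$. Linearity preserves the Leibniz rule. The projection fixes the stated values, because the covering assumptions put those values in $K_W$. □

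Derivations that come from different live DAGs now act on a single field, so they can be composed.

Let $E_W=\mathbb Q\big(m(A):A\subseteq W,\ |A|\le2\big)$, and let $\rho(W)$ be its transcendence degree over $\mathbb Q$. This number does not depend on the design.

**Lemma 4** $|C(v)|\le\rho(W)-\rho(W\setminus\{v\})$.

**Proof:** All pairs are covered, so the $\xi_u$ restrict to derivations $E_W\to F$ that vanish on $E_{W\setminus\{v\}}$. For $u,t\in C(v)$ we have $\xi_u m(vt)=m(ut)$. By (2), these restrictions are linearly independent over $F$. Apply (F4). □

Call a probe of $S$, and the pass containing it, *idle* if $S\subseteq C(v)$ still holds after the probe. Otherwise call them *productive*.

**Lemma 5** *At most $q$ members of $\mathcal T$ would give an idle probe. So each probe is productive with conditional probability at least $1/2$.*

**Proof:** Let $K$ be the field $K_{W-v}$ just before the probe, and let $L=K(m(vT):T\in\mathcal T)$.

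Suppose that probing $S=\{u_1,\dots,u_j\}$ would be idle. Apply Lemma 3 to each $u_i$, using the design enlarged by that probe. Put $S_i=\{u_1,\dots,u_i\}$ and define
$$\delta_1=\xi_{u_1},\qquad \delta_i=\delta_{i-1}\eta_{u_i}-\eta_{u_i}\delta_{i-1}\quad(2\le i\le j).$$
A commutator of derivations is a derivation. So each $\delta_i$ is a derivation of the enlarged field $K_W$, and it vanishes on the enlarged field $K_{W-v}$.

I claim that $\delta_i\,m(vT)=m(S_iT)$ for every $T\subseteq W\setminus\{v\}$ such that $S_iT$ and $v(S_i\setminus\{u_1\})T$ are covered. For $i=1$ this is Lemma 3. For $i>1$, the claim for $i-1$ applies both to $u_iT$ and to $T$, and $vu_iT$ is covered. Therefore
$$\delta_i\,m(vT)=\delta_{i-1}\,m(vu_iT)-\eta_{u_i}\,m(S_{i-1}T)=m(S_iT)-0,$$
which proves the claim.

The probe covers the sets required when $i=j$ and $T\in\mathcal T$. Restricting $\delta_j$ to $L$ thus gives a derivation $\delta_S:L\to F$ that vanishes on $K$ and satisfies $\delta_S\,m(vT)=m(ST)$ for all $T\in\mathcal T$.

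Different choices of $S$ lead to different enlarged designs, but $K$, $L$ and $F$ are the same for all of them. By (2), the derivations $\delta_S$ for distinct idle $S$ are linearly independent over $F$. By (F4), there are at most $q$ of them. Finally, $q\le|\mathcal T|/2$ whenever a probe is made. □

### 5.4 Correctness and cost

Say that a DAG $G_W$ on $W$ is a *remainder* if adding the removed variables and the recorded edges to it gives a DAG equivalent to $G$. Initially, $G$ is a remainder. No recorded edge points into $W$, and this has two consequences. By (F1), any DAG equivalent to a remainder is a remainder. And the distributions allowed by a remainder are exactly the $W$-marginals of those allowed by $G$, so its ideal is always $I_G^{\mathcal U|W}$.

**Lemma 6** *Let $G_W$ be a remainder. If the search at $v$ succeeds with parent set $A$, then $v$ is a sink with parent set $A$ in some DAG equivalent to $G_W$. Conversely, if $G$ has in-degree at most $\ell$ and $v$ is a sink in some DAG equivalent to $G_W$, then the search at $v$ does not fail.*

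**Proof:** Let $H$ be a live DAG witnessing success. Among the DAGs equivalent to $G_W$, choose $J$ in which $v$ has the fewest children. By Lemma 2 and step 3:

(i) in $J$, the set $A$ d-separates $v$ from each $u\in W\setminus vA$;

(ii) $J$ and $H$ agree on every d-separation of two vertices that mentions only members of $vA$.

By (i), every neighbor of $v$ in $J$ lies in $A$. So does every other parent $x$ of a child $c$ of $v$, since otherwise $v\to c\leftarrow x$ would be active given $A$. Also, each $x\in A$ is a parent or a descendant of $v$ in $J$. Otherwise $\mathrm{pa}_J(v)$ would d-separate $x$ from $v$, contradicting (ii) and the edge $x\to v$ in $H$.

Suppose that $v$ has a child in $J$, and let $c$ be its first child in a topological order. Any other parent of $c$ lies in $A$ and precedes $c$. It is therefore not a descendant of $v$, and so it is a parent of $v$.

Conversely, let $x$ be a parent of $v$ in $J$. If $x$ were not a parent of $c$, then $\mathrm{pa}_J(c)$ would d-separate $x$ from $c$. But this set contains $v$, and $H$ contains $x\to v\leftarrow c$, which contradicts (ii).

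Thus $v\to c$ is reversible, and reversing it contradicts the choice of $J$. So $v$ is a sink of $J$, and its parent set is $A$.

For the converse, let $v$ be a sink of $J\equiv G_W$. By (F2), $J$ has in-degree at most $\ell$, so it is live throughout the search. After step 2, any two live DAGs with sink $v$ give it the same parents. For suppose that their parent sets are $A$ and $A'$, with $u\in A'\setminus A$. Then $vu$, $vA$ and $uA$ are covered, and $A$ d-separates $v$ from $u$ in just one of the two DAGs, contradicting Lemma 2. So step 3 uses $A=\mathrm{pa}_J(v)$, and $J$ witnesses success. □

For a search at $v$, let $Q_v$ be the largest value of $q$ computed during it, or $0$ if none is computed.

**Lemma 7** *In each stage, $\sum_vQ_v\le e(j+1)D$, where the sum is over the searches of that stage.*

**Proof:** For each $v$ with $Q_v>0$, take a moment at which $q=Q_v$. Select $Q_v$ sets $T\in\mathcal T$ whose elements $m(vT)$ are algebraically independent over $K_{W-v}$ at that moment.

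Mark each variable independently with probability $1/(j+1)$. Keep a selected pair $(v,T)$ if $v$ is marked and no member of $T$ is marked. Each pair is kept with probability
$$\frac1{j+1}\Big(\frac j{j+1}\Big)^j\ge\frac1{e(j+1)}.$$

Suppose that $(v',T')$ and $(v,T)$ are both kept and that $v'$ was searched earlier than $v$. Then $v\notin v'T'$, and $v'T'$ was studied before the search at $v$. So $m(v'T')\in K_{W-v}$ throughout that search. By induction along the order of the searches, the elements $m(vT)$ of all kept pairs are algebraically independent over $\mathbb Q$. Hence at most $D$ pairs are kept. Taking expectations gives the result. □

**Proposition 1** *Let $1\le j\le\ell\le d$. With probability one, $\Pi(\ell,j)$ either stalls or outputs a DAG equivalent to $G$. It does not stall if $G$ has in-degree at most $\ell$. Its expected number of studies is at most*
$$17\,D\,\big(6(d+1)D\big)^{\ell/j}.$$

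**Proof:** *Correctness.* After each success, delete $v$ from the DAG supplied by Lemma 6. The result is a remainder for the next stage. So any output is equivalent to $G$.

Suppose that $G$ has in-degree at most $\ell$. I claim that a sleeping variable $x$ is not a sink of any DAG equivalent to the current remainder. When $x$ falls asleep, this holds by Lemma 6. Now suppose that $v$ is removed with parent set $A$, where $x\notin A$. If $x$ were a sink of a DAG equivalent to the new remainder, we could add $v$ and the edges from $A$ to $v$. By (F1), this would give a DAG equivalent to the old remainder in which $x$ is still a sink. So the claim persists. It follows that every sink of the current remainder is awake, and by Lemma 6 the policy does not stall.

*Cost.* Put $\gamma=\ell/j\ge1$. Consider a stage, and let $b$ be the value of $|C(v)|$, at the start of the stage, for the last variable searched in it. By the ordering rule, every search in the stage begins with at most $b$ candidates.

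In a search at $v$, each productive pass removes a candidate. Counting the last pass, there are therefore at most $b+1$ passes that are not idle. By the stopping rule, every pass has $|\mathcal T|\le2Q_v+1$, and so it conducts at most $3(2Q_v+1)$ studies.

If the last pass has $|C|=c$, then $\binom cj\le2Q_v$. Log-concavity of the binomial coefficients gives $\binom c\ell\le\binom cj^{\gamma}$. The number of studies in step 2 is thus at most
$$\max\Big\{1,\binom{c+1}{\ell+1}\Big\}\le\max\Big\{1,(c+1)\binom c\ell\Big\}\le(b+1)(2Q_v+1)^\gamma .$$

So, apart from idle passes, steps 1 and 2 of all the searches in the stage cost at most
$$4(b+1)\sum_v(2Q_v+1)^\gamma\le4(b+1)\big(2e(j+1)D+n\big)^\gamma\le4(b+1)\big(6(d+1)D\big)^\gamma,$$
by Lemma 7 and the inequality $n\le D/4$.

In a stage that removes $v$, Lemma 4 gives $b\le\rho(W)-\rho(W\setminus\{v\})$. These differences sum to at most $\rho(V)\le D$. There are at most $n$ stages. At most one of them removes nothing, and in that stage $b\le n$. Hence $\sum(b+1)\le D+2n\le2D$. The studies counted so far therefore number at most $8D(6(d+1)D)^\gamma$ on every run.

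A pass that ends in a probe costs $3|\mathcal T|$ studies, counting repetitions, and this number is fixed before $S$ is drawn. By Lemma 5, the expected total cost of the idle passes is at most that of the productive ones. This adds at most another $8D(6(d+1)D)^\gamma$.

Finally, each completed search removes a variable or puts it to sleep, and each removal wakes at most $\ell$ variables. So there are at most $(\ell+1)n$ searches. Their third steps and the initial pairs together cost at most $(\ell+2)n^2\le D(6(d+1)D)^\gamma$. Adding the three contributions gives the bound. Since it is finite, the policy halts with probability one. □

**Theorems 1 and 2** *There are two policies, neither depending on $d$, with the following property. For every $G$ of in-degree at most $d$, where $d\ge1$, and every regular $\theta\in\Theta_G$, each almost surely outputs a DAG equivalent to $G$ and the joint distribution. The first uses studies of size at most $2d$, and in expectation at most $102\,d(d+1)D^2$ of them. The second uses studies of size at most $d+1$, and in expectation at most $612\,d(d+1)^2D^3$ of them.*

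**Proof:** Run $\Pi(\ell,j)$ afresh for $\ell=1,2,\dots$ until a run does not stall. For the first policy take $j=\ell$. For the second take $j=\lceil\ell/2\rceil$, so that $2j\le\ell+1$ and $\ell/j\le2$. By Proposition 1, the process ends with a correct output at some $\ell\le d$. Summing the costs of the runs gives the stated bounds.

In step 3, each variable was studied together with its recorded parents. The true distribution factorizes according to the output DAG, so it is the product of the conditional probabilities obtained from those tables. □

### 5.5 Lower bounds

Policies are assumed to be measurable. Reliability means that, for every $G$ of in-degree at most $d$ and almost every $\theta\in\Theta_G$, the policy almost surely halts with a DAG equivalent to $G$.

**Theorem 3** *Fix $r\ge2$, $d\ge2$ and $k\ge d+1$. A reliable policy with studies of size at most $k$ has cost (1) at least $\binom n2/\binom k2$; (2) $\Omega(n^{\lceil d/2\rceil+1})$ if its design does not depend on the data; and (3) $\Omega(n^{d-1})$ if it receives only the conditional independencies within each study.*

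**Proof of (1):** Compare the empty graph with the graph whose only edge is $x\to y$. If the one-variable marginals agree, so do the tables of all studies that do not contain both $x$ and $y$.

Suppose that, for a set of marginals of positive measure, the policy has positive probability of announcing the empty graph without covering $\{x,y\}$. By Fubini's theorem, it then errs on a set of positive measure in the one-edge model. So, for almost every parameter of the empty graph, it almost surely covers every pair. Each study covers at most $\binom k2$ pairs. □

**Proof of (2):** Let $t=\lceil d/2\rceil$. Suppose that a design used with positive probability meets some $(d+1)$-element set $B=Z\cup\{x,y\}$ in at most $t$ variables per study. Let $G_1$ be complete on $B$, in the order $Z,x,y$. Let $G_2$ be $G_1$ without the edge $x\to y$. All other variables are isolated in both.

Put $\omega=e^{2\pi i/r}$. The data are determined by the marginals of the isolated variables together with the Fourier coefficients
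$$E\,\omega^{ax+by+c\cdot z}$$
for nonzero $(a,b,c)\in\mathbb Z_r^{d+1}$ with at most $t$ nonzero coordinates. Let $\Psi_i$ map $\Theta_{G_i}$ to this list, where the coefficients are regarded as a point in the real vector space of conjugate-symmetric arrays. Since $G_1$ allows every positive distribution on $B$, the map $\Psi_1$ is a submersion everywhere.

I claim that $\Psi_2$ is a submersion at the following point. Let $z$ be uniform. Let $x$ equal $\sum_i z_i \bmod r$ with probability $1/2$ and be uniform otherwise. Let $y$ be uniform and independent of the rest.

The coefficients with $b=0$ do not depend on $P(y\mid z)$, and they vary freely with the law of $(z,x)$. With that law held fixed, the coefficients with $b\ne0$ equal
$$\lambda_a\,E\,\omega^{by+(c+a\mathbf 1)\cdot z},$$
where $\lambda_0=1$ and $\lambda_a=1/2$ for $a\neq0$. The frequencies $(b,c+a\mathbf1)$ that occur here are distinct. For if $c+a\mathbf1=c'+a'\mathbf1$ with $a\ne a'$, then $c-c'$ has $d-1$ nonzero coordinates, whereas $c$ and $c'$ together have at most $(t-1)+(t-2)\le d-2$. Since $z$ is uniform, these coefficients vary freely with $P(y\mid z)$. The Jacobian is therefore block triangular with surjective diagonal blocks, which proves the claim.

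Both maps are thus submersions at points representing the same distribution. A submersion is locally a projection. So reliability requires the policy to announce the class of $G_1$ at almost every point near the common image, and also to announce the class of $G_2$ at almost every such point. This is impossible.

Hence every $(d+1)$-element set meets some study in at least $t+1$ variables. One study serves at most $\binom k{t+1}n^{d-t}$ of the $\binom n{d+1}$ sets, so $\Omega(n^{t+1})$ studies are needed. □

**Proof of (3):** Let $h=\lfloor(n-1)/(k+2)\rfloor$. Take a set $Z=\{z_0,\dots,z_{h-1}\}$ of parentless variables and a chain $a_1\to\dots\to a_L\to x$, where $L=(k+1)h$. Add the edges $z_{i\bmod h}\to a_i$, and leave any other variables isolated. For each $S\subseteq Z$ of size $d-1$, obtain $G_S$ by adding edges from $S$ to $x$. These $M=\binom h{d-1}$ graphs are pairwise inequivalent and have in-degree $d$. Almost all of their parameters are faithful, so the reports are their d-separations.

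I claim that a study $U$ gives the same report for all $S\not\subseteq U$. Since $x$ is a sink, a statement that does not mention $x$ does not depend on $S$.

For a statement that mentions $x$, the ancestral set in (F3) contains all the non-isolated variables. Delete the conditioning set $T\subseteq U$ from its moral graph. One of the $k+1$ consecutive blocks of $h$ chain vertices avoids $T$, and every member of $Z$ is adjacent to that block. So $Z\setminus T$ lies in a single component, by edges that do not depend on $S$. The edges that do depend on $S$ lie within $S$ or join $S$ to $\{a_L,x\}$. As $S\not\subseteq T$, their only effect on connectivity is to attach $\{a_L,x\}\setminus T$ to that component. This proves the claim.

Fix the policy's coin tosses, and give it these common reports. After any number of studies up to $M/\big(2\binom k{d-1}\big)$, at least $M/2$ of the sets $S$ are contained in no study. The run so far is the true run for each of those $G_S$. For large $n$ there are at least two of them, so the policy cannot yet have halted, except for a null set of tosses. Averaging over $S$ and the tosses shows that, for some $G_S$, the expected number of studies is $\Omega(M)=\Omega(n^{d-1})$. □
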